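# A Short Proof that Information Cascades Persist under Consistent Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent who follows the crowd against private evidence may start an information cascade that never ends. For Bayesian agents with a binary state, binary decisions and conditionally i.i.d. signals, Rosas, Hsiao and Chen showed that local cascades become global when the view of past decisions has *consistent distortion*. We give a two-step proof that uses no auxiliary inequality and no likelihood recursion, and that allows non-discrete observations. As in the original proof, consistent distortion must separate cascades of 0's from cascades of 1's, and hypothesis and conclusion must treat boundary thresholds alike. Two examples show that neither requirement can be dropped. We also recover their characterization of cascades under perfect information. Finally, we prove their bound on the asymptotic cost without consistent distortion, assuming that agents almost surely settle into a cascade and that each decision is cheapest when correct.**

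## I. Introduction

People who choose a product or adopt a technology usually know something about the choices made before theirs. This knowledge can outweigh their own evidence, in which case their decisions stop reflecting it [2], [3]. On digital platforms the past is seen through ratings, samples and other summaries, so it is natural to ask whether such a cascade survives a distorted record.

Rosas, Hsiao and Chen [1] answered this question by treating social learning as distributed signal processing. Their main result [1, Theorem 2] is that, under a condition called consistent distortion, a cascade of one agent spreads to all later agents. It extends their result for perfectly observed decisions [1, Theorem 1] and underlies their bound on the asymptotic cost [1, Theorem 3].

The purpose of this article is to prove the main result more simply. We divide the possible beliefs into three intervals: those that force a 0, those that force a 1, and the rest. Two observations then suffice.

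1. An agent who knows which interval contains the belief of a fully informed observer has a belief in that same interval.
2. A forced decision leaves the observer's belief unchanged.

The remaining sections are organized as follows. Section II discusses earlier work and Section III sets up the model. Section IV contains the main proof, and Section V gives two examples that delimit its hypothesis. Section VI treats the average cost and Section VII concludes. Theorems 1–3 are numbered as their counterparts in [1], but no result of [1] is used.

## II. Earlier work on information cascades

This section reviews the known arguments and identifies the ideas that we borrow.

### A. Perfect social information

Cascades were introduced by Banerjee [2] and by Bikhchandani, Hirshleifer and Welch [3]; see [5] for a survey. The second observation above is due to [3], and intervals of beliefs that force a decision are the cascade sets of Smith and Sørensen [4]. The proofs in [1, Theorem 1] and [6, Proposition 1] express this observation through a recursion for the decision threshold. Under perfect information our persistence argument reduces to that of [3], and we claim no improvement on it.

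### B. Non-ideal social information

The only proof of the consistent distortion theorem that we know is in [1, Appendix B]. It makes three passes with an inequality for ratios of sums: from an observation to a compatible history, from that history to all compatible observations, and from the extended history to the next observation. Between the last two passes it computes the conditional law of a decision and updates a log-likelihood ratio.

We keep from [1] the comparison with a fully informed observer. The three passes are replaced by one invariant, valid in and out of cascades, and the two computations by the remark that two events coincide. The invariant comes from averaging posteriors. This is the probabilistic form of the inequality used in [1], and also the device behind Aumann's agreement theorem [9].

Persistence under a different hypothesis, placed on the transitions between successive observations, is proved in [7]. Asymptotic learning from garbled histories with unbounded beliefs is characterized in [8]. Performance guarantees based on cascade beliefs, related to Section VI, appear in [10], [11].

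## III. The social learning model

This section recalls the model of [1] and writes its decision rule in terms of beliefs.

### A. Preliminaries and basic assumptions

The state $W\in\{0,1\}$ takes both values with positive probability. Given $W=w$, the private signals $S_1,S_2,\dots$ are i.i.d. with law $\mu_w$. The laws $\mu_0$ and $\mu_1$ are distinct and mutually absolutely continuous. We write $\Lambda=\log(d\mu_1/d\mu_0)$, and denote its essential infimum and supremum by $L$ and $U$, which may be infinite.

Agent $n$ chooses $X_n\in\{0,1\}$ after observing $S_n$ and the social information $G_n$. The latter is a random element, not necessarily discrete, that describes the history $\boldsymbol X^{n-1}=(X_1,\dots,X_{n-1})$. We make the two assumptions of [1]:

- **(A1)** Given $W$, the variable $G_n$ is independent of $S_m$ for each $m\ge n$.
- **(A2)** Given $\boldsymbol X^{n-1}$, the variable $G_n$ is independent of $W$.

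Only histories of positive probability are considered. Statements about a value $g$ of $G_n$ hold for almost every $g$, and hence for every value of positive probability.

### B. Decision rule

Deciding $x$ in state $w$ costs $u_{w,x}$, where $u_{w,w}<u_{w,1-w}$. Define

$$
\nu=\log\frac{u_{0,1}-u_{0,0}}{u_{1,0}-u_{1,1}},\qquad \tau(q)=\nu+\log\frac{1-q}{q}\in[-\infty,\infty].
$$

The social belief of agent $n$ and the belief of an observer of the whole history are, respectively,

$$
q_n=\mathbb P\{W=1\mid G_n\},\qquad p_n=\mathbb P\{W=1\mid \boldsymbol X^{n-1}\}.
$$

By (A1) and Bayes' rule, the agent's posterior log-odds are $\Lambda(S_n)+\log\frac{q_n}{1-q_n}$. Deciding 1 minimizes the expected cost when these are at least $\nu$. Resolving ties in favour of 1, as in [1], gives

$$
X_n=1\iff \Lambda(S_n)\ge\tau(q_n). \tag{1}
$$

The thresholds called $\tau_n$ and $\tau_n^{\rm full}$ in [1] are $\tau(q_n)$ and $\tau(p_n)$.

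## IV. Cascading behaviour

This section contains the main result. Sections IV-A and IV-B describe cascades, Section IV-C treats perfect social information, and Section IV-D treats the general case.

### A. Definitions

The first two definitions are those of [1].

**Definition 1.** *A value $g$ of $G_n$ causes a* local cascade *if the decision that (1) assigns to $g$ and $S_n$ is independent of $S_n$.*

**Definition 2.** *A value $g$ of $G_n$ causes a* global cascade *if, conditionally on $G_n=g$, the variables $X_k$ and $S_k$ are independent for every $k\ge n$.*

### B. Local information cascades

Let $K_a$ be the set of beliefs at which (1) returns $a$ for almost every signal. Explicitly, $K_1=\{q:\tau(q)\le L\}$. The set $K_0$ equals $\{q:\tau(q)\ge U\}$ if $\Lambda<U$ almost surely, and $\{q:\tau(q)>U\}$ otherwise. In particular,

$$
X_n=a\quad\text{almost surely on }\{q_n\in K_a\}. \tag{2}
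$$

**Proposition 1.** *A value $g$ causes a local cascade if and only if $q_n(g)\in K_0\cup K_1$.*

*Proof:* A function of $S_n$ that is independent of $S_n$ is independent of itself, and so is almost surely constant. The converse is immediate. ∎

All mixtures of $\mu_0$ and $\mu_1$ have the same null sets. It is therefore immaterial whether one conditions on $G_n=g$ in Definition 1.

### C. Global cascades under perfect social information

**Theorem 1.** *Suppose that $G_n=\boldsymbol X^{n-1}$ for all $n$. For a history $\boldsymbol x$ of length $n-1$, the following are equivalent:*

*(i) $\boldsymbol x$ causes a local cascade.*

*(ii) Given $\boldsymbol X^{n-1}=\boldsymbol x$, the conditional log-likelihood ratio of $X_n$ between $W=1$ and $W=0$ is almost surely zero.*

*(iii) $\boldsymbol x$ causes a global cascade.*

*Proof:* See the Appendix, where this is deduced from Theorem 2 below. ∎

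### D. Global cascades under non-ideal social information

In [1], local cascades are identified with thresholds outside $[L,U]$. This agrees with Proposition 1 except possibly at the endpoints. To cover both conventions, fix either of the following choices:

- *strict zones:* $I_0=\{q:\tau(q)>U\}$ and $I_1=\{q:\tau(q)<L\}$;
- *exact zones:* $I_0=K_0$ and $I_1=K_1$.

The third zone is $[0,1]\setminus(I_0\cup I_1)$. In either case $I_a\subseteq K_a$. Since $\tau$ is decreasing, all three zones are intervals.

**Definition 3.** *The social information has* consistent distortion *if, for every $n$, the zone containing $p_n$ is almost surely a function of $G_n$.*

For discrete $G_n$, this says that histories which can produce the same observation have beliefs in the same zone. With strict zones, it is the condition used in the proof of [1, Theorem 2]. The wording of [1, Definition 3] does not distinguish $I_0$ from $I_1$, although that proof does. Section V-A shows that the theorem is false without the distinction.

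**Theorem 2.** *Suppose that the social information has consistent distortion, and let $a\in\{0,1\}$. Almost surely on $\{q_n\in I_a\}$,*

$$
q_k\in I_a\quad\text{and}\quad X_k=a\qquad\text{for all }k\ge n.
$$

*Hence, with strict zones, every $g$ whose threshold lies outside $[L,U]$ causes a global cascade. With exact zones, every local cascade is global.*

*Proof:* *Step 1: $q_k$ and $p_k$ almost surely lie in the same zone.* By (A2),

$$
q_k=\sum_{\boldsymbol x}\mathbb P\{\boldsymbol X^{k-1}=\boldsymbol x\mid G_k\}\;\mathbb P\{W=1\mid \boldsymbol X^{k-1}=\boldsymbol x\}.
$$

Since $G_k$ determines the zone of $p_k$, the beliefs with positive weight in this finite average all lie in that zone. The zone is an interval, so it contains the average.

*Step 2: $p_{k+1}=p_k$ almost surely on $\{p_k\in I_a\}$.* Let $\boldsymbol x$ be a history of length $k-1$ whose belief is in $I_a$. By Step 1 and (2), it is almost surely followed by $a$. Thus $\{\boldsymbol X^{k-1}=\boldsymbol x\}$ and $\{\boldsymbol X^{k}=(\boldsymbol x,a)\}$ are the same event up to a null set, and they give the same belief.

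Now, if $q_n\in I_a$, then $p_n\in I_a$ by Step 1, and $p_k=p_n$ for all $k\ge n$ by Step 2. Step 1 gives $q_k\in I_a$, and (2) gives $X_k=a$. A constant decision is independent of the signal, so the cascade is global. ∎

## V. Social learning with binary private signals

This section shows that the two precautions taken in Section IV-D are needed.

Let the signals be binary with $\mathbb P\{S_n\ne W\mid W\}=1/3$, and let $\nu=0$, so that $U=-L=\log2$. It is convenient to use the odds $\rho=(1-q)/q=e^{\tau(q)}$. By (1), an agent decides 1 if $\rho\le1/2$, decides 0 if $\rho>2$, and copies the signal otherwise. A revealed signal 0 doubles $\rho$, and a revealed signal 1 halves it.

In both examples $G_n=\boldsymbol X^{n-1}$ for $n\ne3$, so only the third agent has a distorted view.

### A. Merging opposite cascades

Take prior odds $3/2$, so that $X_1=S_1$. If $X_1=0$, the odds become $3$ and agent 2 is in a local cascade. If $X_1=1$, they become $3/4$ and $X_2=S_2$. The possible histories $00$, $10$, $11$ thus have odds $3$, $3/2$, $3/8$.

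Let $G_3$ indicate whether $X_1=X_2$. This merges only $00$ and $11$, whose thresholds are both outside $[L,U]$. The literal wording of [1, Definition 3] is therefore satisfied.

However, $\{G_3=0\}=\{S_1=1,S_2=0\}$ has probability $2/9$ in each state, so $G_3$ is independent of $W$. Agent 3 has odds $3/2$ and chooses $X_3=S_3$. The local cascade caused by $G_2=0$ is not global.

### B. Thresholds on the boundary

Take prior odds $1$, so that again $X_1=S_1$. If $X_1=1$, agent 2 has threshold exactly $L$ and is in a local cascade. If $X_1=0$, then $X_2=S_2$. The possible histories $00$, $01$, $11$ have odds $4$, $1$, $1/2$.

Let $G_3=X_2$. This merges only $01$ and $11$, so the distortion is consistent for the strict zones. The event $\{G_3=1\}$ has probability $5/9$ in state 0 and $8/9$ in state 1. It gives odds $5/8$, and hence $X_3=S_3$. The local cascade caused by $G_2=1$ is not global.

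Consistency for the strict zones therefore does not protect a cascade whose threshold is an endpoint. Theorem 2 covers such cascades through the exact zones.

## VI. Analysis of the average cost

This section bounds the limit of the average cost $\bar{\mathcal U}_n=\mathbb E\{u_{W,X_n}\}$. Let $C_a$ be the event that $q_n\in K_a$ for all sufficiently large $n$. With $\phi(y)=1/(1+e^{-y})$ and $\phi(\infty)=1$, define

$$
h_a(y)=u_{1-a,a}-(u_{1-a,a}-u_{a,a})\,\phi(y).
$$

**Theorem 3.** *Suppose that $u_{a,a}\le u_{1-a,a}$ for $a=0,1$, and that $\mathbb P\{C_0\}+\mathbb P\{C_1\}=1$. Then $\bar{\mathcal U}_n$ converges, and*

$$
\lim_{n\to\infty}\bar{\mathcal U}_n\le h_0(U-\nu)\,\mathbb P\{C_0\}+h_1(\nu-L)\,\mathbb P\{C_1\}.
$$

*Proof:* Put $y_0=U-\nu$, $y_1=\nu-L$ and $A_n^a=\{q_n\in K_a\}$. We have $1-q_n=\phi(\tau(q_n)-\nu)$ and $q_n=\phi(\nu-\tau(q_n))$. Since $\tau(q_n)\ge U$ on $A_n^0$ and $\tau(q_n)\le L$ on $A_n^1$, it follows that $\mathbb P\{W=a\mid G_n\}\ge\phi(y_a)$ on $A_n^a$. This event is determined by $G_n$, so the assumption on the costs gives

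$$
\mathbb E\{u_{W,a}\mathbf 1_{A_n^a}\}\le h_a(y_a)\,\mathbb P\{A_n^a\}. \tag{3}
$$

Because $C_0\cup C_1$ has probability one, $\mathbf 1_{A_n^a}\to\mathbf 1_{C_a}$ almost surely. Also, $X_n\to a$ almost surely on $C_a$ by (2). Bounded convergence gives $\bar{\mathcal U}_n\to\sum_a\mathbb E\{u_{W,a}\mathbf 1_{C_a}\}$. Letting $n\to\infty$ in (3) and summing over $a$ completes the proof. ∎

This contains [1, Theorem 3], whose proof uses the same ordering of costs. Indeed, if the distortion is consistent and $q_n$ almost surely enters $I_0\cup I_1$ at some time, then Theorem 2 gives $\mathbb P\{C_0\}+\mathbb P\{C_1\}=1$.

## VII. Concluding remarks

Consistent distortion keeps every agent in the same zone as an observer of the full history, and that observer's belief stops moving once it enters a cascade zone. These two facts prove that cascades persist, provided that the two cascade directions are kept apart and the endpoints are treated coherently. The cost bound needs consistent distortion only as one way of ensuring that cascades last.

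## Appendix: Proof of Theorem 1

Here $p_n$ is a function of $G_n$, so the distortion is consistent for the exact zones. Theorem 2 shows that (i) implies (iii). Taking $k=n$ in Definition 2 shows that (iii) implies (i).

Let $t=\tau(q_n(\boldsymbol x))$ and $B=\{s:\Lambda(s)\ge t\}$. By (A1) and (1), the history $\boldsymbol x$ is followed by 1 with probability $\mu_w(B)$ in state $w$. Since $\mu_0$ and $\mu_1$ have the same null sets, induction on the length shows that every history considered is possible in both states. Thus $t$ is finite, and (ii) says that $\mu_1(B)=\mu_0(B)$.

If (i) holds, these two numbers are both 0 or both 1, which gives (ii). If (i) fails, then $0<\mu_0(B)<1$. Integrating $d\mu_1=e^{\Lambda}d\mu_0$ over $B$ and its complement gives

$$
\frac{\mu_1(B)}{\mu_0(B)}\ \ge\ e^{t}\ >\ \frac{1-\mu_1(B)}{1-\mu_0(B)}.
$$

The two ratios cannot both equal 1, so (ii) fails. ∎
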